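# A SHORT PROOF OF THE SUBDIFFERENTIAL RULE FOR MAXIMA OF NEARLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, An and Tammer computed the subdifferential of the maximum of a compactly indexed family of nearly convex functions, under upper semicontinuity, local Lipschitz and directional differentiability assumptions. We prove their formula by one separation argument, applied to a compact set of affine minorants. The proof uses no directional derivatives and no convergence of maximizers, so their assumption on directional derivatives can be dropped. We also show by examples that their two optimality theorems for robust problems need correction, and prove corrected versions under a relative interior condition and a Slater condition, respectively.

**Keywords.** Affine minorant; Maximum function; Near convexity; Robust optimization; Subdifferential.

**2020 MSC.** 49J52, 90C25, 90C26, 90C46.

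## 1. INTRODUCTION

The worst-case objective of an uncertain optimization problem has the form $F(x)=\max_{\xi\in U}f(x,\xi)$. Optimality conditions for $F$ rest on the *maximum rule*: under suitable compactness and continuity assumptions, each subgradient of $F$ is a convex combination of subgradients of the functions that attain the maximum.

For convex data this rule is classical. It goes back to Danskin [3] in the smooth case and to Valadier [14] and Ioffe and Tikhomirov [8, Theorem 4.2.3] in the nonsmooth case; see [2] for extensions. Finite families of nearly convex functions are treated in [9, 13]. Quan, An and Tammer [11, Theorem 2.1] established the rule for compactly indexed nearly convex families, and based their applications to robustness on it.

The shortest earlier route to their theorem that we know is to observe that the data are convex near the reference point, and then follow a textbook proof of the convex rule (see [1, Chapter 4], [6, Section VI.4.4], [15, Theorem 2.4.18]). Besides separation, this route has three components, as does the proof in [11]:

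1. showing that the convex hull of the active subdifferentials is closed;
2. representing a directional derivative as the support function of a subdifferential;
3. letting $t\downarrow0$ in the maximizers, or near-maximizers, at $\bar x+td$, and showing that a limiting index is active at $\bar x$ and has a large enough directional derivative.

Our proof keeps a two-sentence counterpart of the first component and replaces the other two by the single line (2.5). We record the intercept of a supporting affine function together with its slope. One fixed step $t$ then suffices for each separating direction, and the sign of the intercepts selects the active indices. No sum rule, intersection rule or maximum rule for finite families is used.

Describing a convex function by its affine minorants is an old idea. It underlies the formula for the conjugate of a supremum (see [10, Lemma 3.1]) and the Farkas-type arguments of semi-infinite programming [5]. Closest to our construction are Demyanov's hypodifferentials, which are compact families of affine functions. In Dolgopolik's treatment [4, Theorems 3.1 and 3.2], their zero-intercept part is identified with the subdifferential by invoking the Ioffe–Tikhomirov theorem. Our contribution is a direct argument in the opposite direction, which yields the maximum rule itself.

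Section 2 contains the proof, which consists of Lemma 2.1 and Theorem 2.1. Section 3 derives an optimality condition, Section 4 treats robust counterparts, and Section 5 concludes.

We write $B(x;r)$ for an open Euclidean ball, and $\overline D$, $\operatorname{ri}D$ and $\operatorname{co}D$ for the closure, relative interior and convex hull of $D$. We put $\overline{\mathbb R}=[-\infty,\infty]$.

## 2. THE MAXIMUM RULE FOR NEARLY CONVEX FUNCTIONS

**Definition 2.1.** A set $D$ is *nearly convex* if $E\subseteq D\subseteq\overline E$ for some convex set $E$. A function $g:\mathbb R^n\to\overline{\mathbb R}$ is *nearly convex* if its epigraph $\operatorname{epi}g$ is nearly convex.

**Definition 2.2.** If $g(x)$ is finite, the *subdifferential* $\partial g(x)$ consists of the vectors $w$ such that
$$g(x)+\langle w,y-x\rangle\le g(y)\tag{2.1}$$
for all $y\in\mathbb R^n$.

The proof of the maximum rule uses only the following two standard facts.

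**Proposition 2.1.** (see [12, Theorem 23.4]) *If $g$ is finite and convex on an open ball $B$ and $x\in B$, then some $w$ satisfies (2.1) for all $y\in B$.*

**Proposition 2.2.** (see [12, Theorem 17.2 and Corollary 11.4.2]) *Let $K\subset\mathbb R^p$ be compact and $z\in\mathbb R^p$. If for each $h\in\mathbb R^p$ there is $k\in K$ with $\langle z,h\rangle\le\langle k,h\rangle$, then $z\in\operatorname{co}K$.*

The first is the existence of a supporting hyperplane. The second holds because $\operatorname{co}K$ is compact, so a point outside it can be strictly separated from it.

Let $U$ be a nonempty compact topological space and $f:\mathbb R^n\times U\to\overline{\mathbb R}$. Put
$$f_\xi:=f(\cdot,\xi),\qquad F:=\sup_{\xi\in U}f_\xi,\qquad \widehat U(x):=\{\xi\in U\mid f_\xi(x)=F(x)\}.$$
For a ball $B=B(\bar x;r)$, consider these assumptions.

**(H1)** Each $f_\xi$ is nearly convex.

**(H2)** For each $y\in B$, the function $f(y,\cdot)$ is upper semicontinuous.

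**(H3)** Each $f_\xi$ is finite and continuous on $B$, and $F$ is Lipschitz on $B$ with some constant $L$.

By (H2) and compactness, $\widehat U(x)\ne\emptyset$ for $x\in B$.

**Remark 2.1.** The assumptions (A1)–(A4) of [11, Theorem 2.1] imply (H1)–(H3). Indeed, (A1) consists of (H1) and the condition $\bigcap_\xi\operatorname{ri}(\operatorname{epi}f_\xi)\neq\emptyset$. Assumption (A3) gives a ball $B$ about $\bar x$ on which all $f_\xi$ are finite and Lipschitz with a common constant $L$. Assumption (A2) is upper semicontinuity of $f$ at the points of $\big(\bigcap_\xi\operatorname{ri}(\operatorname{dom}f_\xi)\big)\times U$. This set contains $B\times U$, so (H2) holds. A maximum of $L$-Lipschitz functions is $L$-Lipschitz, so (H3) holds. We do not use (A4), which requires the directional derivatives of $f_\xi$ to exist and be upper semicontinuous in $\xi$. Thus Theorem 2.1 below contains [11, Theorem 2.1].

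Near convexity enters the proof only through the next lemma, a form of the familiar fact that it differs from convexity only at the boundary of the domain.

**Lemma 2.1.** *Let $g$ be nearly convex, and finite and continuous on an open ball $B$. Then $g$ is convex on $B$. If $x\in B$ and (2.1) holds for all $y\in B$, then $w\in\partial g(x)$. In particular, $\partial g(x)\neq\emptyset$ for $x\in B$.*

*Proof.* The closure of $\operatorname{epi}g$ is convex. By continuity, each of its points $(z,\gamma)$ with $z\in B$ satisfies $g(z)\le\gamma$. Hence
$$g(x+t(y-x))\le g(x)+t(\beta-g(x))$$
whenever $x\in B$, $(y,\beta)\in\operatorname{epi}g$, $0<t\le1$ and $x+t(y-x)\in B$. This gives convexity on $B$. If (2.1) holds on $B$, then a small $t$ gives $\langle w,y-x\rangle\le\beta-g(x)$ for any $(y,\beta)\in\operatorname{epi}g$, so $w\in\partial g(x)$. The last assertion follows from Proposition 2.1. □

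**Theorem 2.1.** *Under (H1)–(H3),*
$$\partial F(\bar x)=\operatorname{co}\bigcup_{\xi\in\widehat U(\bar x)}\partial f_\xi(\bar x).\tag{2.2}$$

*Proof.* Since $f_\xi\le F$, we have
$$\partial f_\xi(x)\subseteq\partial F(x)\qquad\text{for }x\in B,\ \xi\in\widehat U(x).\tag{2.3}$$
The set $\partial F(\bar x)$ is convex by its definition, so "$\supseteq$" follows.

For the converse, translate so that $\bar x=0$ and $F(0)=0$, and let $v\in\partial F(0)$. Let $K$ be the set of pairs $(w,c)$ with $\|w\|\le L$ and $-2Lr\le c\le0$ such that, for some $\xi\in U$,
$$\langle w,y\rangle+c\le f(y,\xi)\qquad\text{for all }y\in B.\tag{2.4}$$
By (H2), each inequality in (2.4) defines a closed set of triples $(w,c,\xi)$. So $K$ is the projection of a compact set, and is compact.

We claim that $(v,0)\in\operatorname{co}K$. Given $(d,s)\in\mathbb R^n\times\mathbb R$, fix $t>0$ with $td\in B$ and $ts\le1$. Choose $\xi\in\widehat U(td)$ and, by Lemma 2.1, $w\in\partial f_\xi(td)$. Then (2.4) holds with $c:=F(td)-\langle w,td\rangle$, and setting $y=0$ shows that $c\le0$. The Lipschitz property of $F$ and (2.3) give $\|w\|\le L$ and $c\ge-2Lr$. Thus $(w,c)\in K$, and
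$$t\langle v,d\rangle\le F(td)=t\langle w,d\rangle+c\le t\big(\langle w,d\rangle+sc\big),\tag{2.5}$$
where the last step is $(1-ts)c\le0$. After division by $t$, Proposition 2.2 proves the claim.

Write $(v,0)=\sum_j\lambda_j(w_j,c_j)$ as a convex combination of points of $K$ with all $\lambda_j>0$, and let $\xi_j$ be the corresponding indices in (2.4). The numbers $c_j\le0$ average to zero, so they all vanish. Hence $\langle w_j,y\rangle\le f(y,\xi_j)$ on $B$. At $y=0$ this gives $0\le f(0,\xi_j)\le F(0)=0$. Therefore $\xi_j\in\widehat U(0)$, and $w_j\in\partial f_{\xi_j}(0)$ by Lemma 2.1. □

This completes the proof of [11, Theorem 2.1]. The rest of this section is not needed for it and concerns the assumptions only.

**Proposition 2.3.** *If (H1) and (H2) hold and $f$ is finite on $B\times U$, then each $f_\xi$ is convex on $B$, and (H3) holds on every smaller ball centered at $\bar x$. Consequently, (2.2) holds.*

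*Proof.* Take a convex set $E$ with $E\subseteq\operatorname{epi}f_\xi\subseteq\overline E$. Then $\overline E$ is the epigraph of a convex function $h\le f_\xi$, and $B$ lies in the interior of $\operatorname{dom}h$. For $z\in B$ and real $\gamma>h(z)$, we have $(z,\gamma)\in\operatorname{ri}(\operatorname{epi}h)$ by [12, Lemma 7.3]. Since $\operatorname{ri}\overline E=\operatorname{ri}E$ by [12, Theorem 6.3], it follows that $f_\xi(z)\le\gamma$. Hence $f_\xi=h$ on $B$.

Thus all $f_\xi$, and their maximum $F$, are finite and convex on $B$. Such functions are Lipschitz on compact subsets of $B$ [12, Theorem 10.4]. □

**Remark 2.2.** The theorem in [11] is stated for $\bar x\in\operatorname{ri}\bigcap_\xi\operatorname{dom}f_\xi$, but working on a full ball loses no case. Assumption (A1) provides a point of $\bigcap_\xi\operatorname{ri}(\operatorname{dom}f_\xi)$. By (A2) and compactness, $F$ is bounded above near that point. So $\bigcap_\xi\operatorname{dom}f_\xi$ has nonempty interior, which is then its relative interior. For proper $f_\xi$, Proposition 2.3 therefore gives (2.2) at every such $\bar x$ under (A1) and (A2) alone.

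**Example 2.1.** Let $n=1$, $U=[0,1]$, $f(x,0)=\max\{x-1,0\}$, and $f(x,\xi)=x-1$ for $\xi>0$. Then (H1)–(H3) hold at $\bar x=0$, and both sides of (2.2) equal $\{0\}$. Assumption (A4) fails, because $f_0'(0)=0$ while $f_\xi'(0)=1$ for $\xi>0$.

## 3. AN OPTIMALITY CONDITION FOR NEARLY CONVEX MINIMAX PROBLEMS

Denote the right-hand side of (2.2) by $\Lambda$. For $\bar x\in S\subseteq\mathbb R^n$, let
$$N(\bar x;S):=\{u\in\mathbb R^n\mid\langle u,y-\bar x\rangle\le0\text{ for all }y\in S\}.$$
We use the following convex optimality criterion.

**Proposition 3.1.** (see [12, Theorem 27.4]) *If $\bar x$ minimizes a proper convex function $h$ over a convex set $C$, and $\operatorname{ri}(\operatorname{dom}h)\cap\operatorname{ri}C\ne\emptyset$, then $-v\in N(\bar x;C)$ for some $v\in\partial h(\bar x)$.*

**Theorem 3.1.** *Assume (H1)–(H3), and let $S$ be a nearly convex set containing $\bar x$. Then $\bar x$ minimizes $F$ over $S$ if and only if $0\in\Lambda+N(\bar x;S)$.*

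*Proof.* If $v\in\Lambda$ and $-v\in N(\bar x;S)$, then $F(y)-F(\bar x)\ge\langle v,y-\bar x\rangle\ge0$ for $y\in S$.

Conversely, let $\bar x$ be a minimizer. Let $h$ equal $F$ on $B$ and $+\infty$ elsewhere. It is convex by Lemma 2.1, and by continuity on $B$ the point $\bar x$ minimizes it over the convex set $\overline S$. The open ball $B$ meets $\overline S$, so it meets $\operatorname{ri}\overline S$. Proposition 3.1 gives $v\in\partial h(\bar x)$ with $-v\in N(\bar x;S)$. The proof of Theorem 2.1 used the subgradient inequality for $v$ only at points of $B$, so $v\in\Lambda$. □

## 4. APPLICATION TO STRICTLY ROBUST COUNTERPARTS

Keep the objective $F$ of Section 2. For $i=1,\dots,m$, let $U_i$ be a nonempty compact space and $g_i:\mathbb R^n\times U_i\to\overline{\mathbb R}$. Consider
$$\min F(x)\quad\text{subject to}\quad x\in S:=\bigcap_{i=1}^mS_i,\tag{RP}$$
where $S_i:=\{x\mid g_i(x,\xi)\le0\text{ for all }\xi\in U_i\}$.

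Theorems 4.1 and 4.2 of [11] concern this problem. Both are false as printed, as the examples below show, so we prove corrected statements. The first uses a known intersection rule.

**Proposition 4.1.** (see [7, Theorem 2.2], [9, Theorem 5.1] and [13, Theorem 2.8]) *If $S_1,\dots,S_m$ are nearly convex and $\bigcap_i\operatorname{ri}S_i\ne\emptyset$, then $S=\bigcap_iS_i$ is nearly convex, and $N(\bar x;S)=\sum_iN(\bar x;S_i)$ for every $\bar x\in S$.*

**Theorem 4.1.** *Assume (H1)–(H3) at $\bar x\in S$. Suppose that the sets $S_i$ are nearly convex and $\bigcap_i\operatorname{ri}S_i\neq\emptyset$. Then $\bar x$ solves (RP) if and only if*
$$0\in\Lambda+\sum_{i=1}^mN(\bar x;S_i).\tag{4.1}$$

*Proof.* Combine Theorem 3.1 and Proposition 4.1. □

If the functions $g_i(\cdot,\xi)$ are real-valued and nearly convex, as in [11, Section 4], then they are convex by Proposition 2.3, applied to one function at a time. In that case the sets $S_i$ are automatically convex.

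**Theorem 4.2.** *Assume (H1)–(H3) at $\bar x\in S$. Let each $g_i$ be real-valued, convex in $x$ and upper semicontinuous in $\xi$. Suppose that some $x_0$ satisfies $g_i(x_0,\xi)<0$ for all $i$ and all $\xi\in U_i$. Put*
$$A:=\bigcup\{\partial_xg_i(\bar x,\xi)\mid 1\le i\le m,\ \xi\in U_i,\ g_i(\bar x,\xi)=0\}.$$
*Then $\bar x$ solves (RP) if and only if $0\in\Lambda+\operatorname{cone}A$, where $\operatorname{cone}A$ consists of $0$ and all finite nonnegative combinations of elements of $A$.*

*Proof.* The set $S$ is convex and $\operatorname{cone}A\subseteq N(\bar x;S)$, so sufficiency follows from Theorem 3.1.

Let $\bar x$ be a solution. Consider the family of all functions $f_\xi-F(\bar x)$ and $g_i(\cdot,\xi)$, indexed by the disjoint union of $U,U_1,\dots,U_m$. Its supremum is nonnegative and vanishes at $\bar x$, so it has $0$ as a subgradient there. By Proposition 2.3, $0$ is a convex combination of elements of $\Lambda$ and of $A$. Every $a\in A$ satisfies $\langle a,x_0-\bar x\rangle<0$, so the elements of $\Lambda$ carry positive total weight. Dividing by this weight gives the assertion. □

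**Example 4.1.** In [11, Theorem 4.1], the qualification condition involves $\operatorname{ri}\bigcap_iS_i$ in place of $\bigcap_i\operatorname{ri}S_i$. This is not enough. Take singleton uncertainty sets and
$$F(x)=x_2,\qquad g_1(x)=(x_1-1)^2+x_2^2-1,\qquad g_2(x)=(x_1+1)^2+x_2^2-1.$$
The data are smooth and convex, $\inf g_i<0$, and $S=\operatorname{ri}S=\{0\}$. So the assumptions of that theorem hold, and $0$ is optimal. But the right-hand side of (4.1) is $\mathbb R\times\{1\}$, which does not contain $0$.

**Example 4.2.** The condition in [11, Theorem 4.2] allows only one scenario for each constraint. Take $m=1$, $U_1=\{-1,1\}$, $F(x)=-x_1$ and $g_1(x,\xi)=x_1+\xi x_2$. The assumptions of that theorem hold with $x_0=(-1,0)$, and $0$ is optimal. One scenario would require $(1,0)=\lambda(1,\xi)$ with $\xi=\pm1$, which is impossible. Theorem 4.2 above uses both scenarios: $(1,0)=\frac12(1,1)+\frac12(1,-1)$.

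## 5. CONCLUSIONS

Under (H1)–(H3), the maximum rule follows from the existence of supporting hyperplanes and one separation in $\mathbb R^{n+1}$. Keeping the intercepts of the affine minorants removes both the directional derivatives and the limit of maximizers from the usual proof. The argument covers [11, Theorem 2.1] in full and leads to corrected forms of its two applications.
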